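\documentclass[10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Nz}{\mathbb{N}_0}

\begin{document}

\title{An Exact Latency--Rate Limit for Causal IPD-QIM Network Flow Watermarking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A watermark written on inter-packet delays (IPDs) can hold packets but cannot advance them, so its embedder is a queue. Cao, Cheng and Liu showed that dual-lattice quantization index modulation (QIM) with step $\Delta$ keeps this queue stable while $\Delta$ is below four times the mean IPD, and observed that the dwell diverges at that ceiling. We determine how far their rule can be improved under a worst-case service guarantee. For every identifier and every host flow, each packet must leave less than a latency $B\ge\Delta/2$ after it would leave a pacer of spacing $\mu$, and decoding must survive any IPD jitter smaller than $\Delta/4$. For causal embedders whose IPD alphabets have spacing at least $\Delta/2$, the largest number of identifiers in $n$ packets is exactly the number of length-$n$ words accepted by a leaky bucket of depth $B-\Delta/2$ and leak $\mu$. The optimal rule lets the identifier choose both the offset and the step of each packet's lattice. It is decoded backward without knowledge of the host, and such knowledge would gain nothing. Dropping either causality or, with a blind decoder, the alphabet restriction saves at most $\Delta/2$ of latency, and saves nothing when $B$ and $\mu$ are multiples of $\Delta/2$. At one bit per packet, the least latency in the class is $\Delta$ for $\Delta\le2\mu$, where the dual lattice is optimal. It is $3\Delta/2$ from there up to and including the ceiling $\Delta=4\mu$, and it is $2\Delta$ at $\Delta=5\mu$ and $3\Delta$ at $\Delta=6\mu$.
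\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{n} active flow watermark lets an operator recognize a flow downstream by an identifier written into its timing~\cite{WangReeves}. Inside an encrypted tunnel the inter-packet delay (IPD) is the natural place to write, and quantization index modulation (QIM)~\cite{ChenWornell} is a natural way to do so. The embedder can only hold packets back, however. Choosing a code therefore also chooses the service that the host flow receives.

Cao, Cheng and Liu~\cite{Cao} analyzed this service for the \emph{dual-lattice rule}. It rounds each IPD up to a multiple of $\Delta$ for a zero, and to an odd multiple of $\Delta/2$ for a one. In a busy queue a fair bit costs $\Delta/4$ on average. The queue is accordingly stable for $\Delta<4\mu_d$ and unstable for $\Delta>4\mu_d$, where $\mu_d$ is the mean host IPD. In their simulations the dwell grows like the reciprocal of the distance to this ceiling. They leave open how to size the delay budget and what other QIM rules can achieve.

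For an operator, stability alone promises nothing about a given packet. The customary promise for a forwarding device is a \emph{latency--rate guarantee}~\cite{Goyal,Stiliadis}: every packet leaves less than $B$ after it would have left a pacer that keeps packets $\mu$ apart. If the host IPDs are at least $\mu$, this is a hard delay budget $B$. Otherwise the additional delay comes from the host's own bursts and is independent of the identifier. The dual-lattice rule gives no such guarantee for $\mu<\Delta/2$, because a run of ones costs $\Delta/2$ per packet.

The obstacle to doing better is that the decoder does not see the host. A long IPD may be a deliberate symbol or mere idle time. After idle time, the decoder cannot tell how much of the budget the rounding has used. We ask three questions. (i)~Which sequences of lattices keep the guarantee and can still be decoded? (ii)~What is the largest number of identifiers? (iii)~Would knowledge of the host, lookahead, or leaving the lattice raise that number?

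Our contributions are the following. Throughout, decoding must be correct for all IPD jitter smaller than $\Delta/4$. An embedder is called \emph{quantizing} if its IPD alphabets have spacing at least $\Delta/2$.
\begin{enumerate}[label=(\arabic*),leftmargin=2.2em,itemsep=2pt,topsep=2pt]
\item \textbf{A variable-step rule} (Lemma~\ref{lem:dwell}, Theorem~\ref{thm:rule}). Each packet uses the coarsest lattice that the \emph{later} letters of the codeword can afford. A decoder that starts from the last packet always knows that lattice. The rule embeds every word accepted by a leaky bucket of depth $B-\Delta/2$ and leak $\mu$.
\item \textbf{A matching converse} (Theorem~\ref{thm:converse}, Corollary~\ref{cor:as}). No causal quantizing embedder carries even one more identifier, at any length, even if the decoder is given the host. Lookahead saves a quantizing embedder at most $\Delta/2$ of latency. Leaving the lattice saves a causal embedder with a blind decoder at most the same amount.
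\item \textbf{The latency of one bit per packet} (Theorem~\ref{thm:onebit}, Corollary~\ref{cor:random}). At $\Delta=4\mu$, the ceiling of~\cite{Cao}, latency $3\Delta/2$ is necessary and sufficient for causal quantizing embedders. We also give the exact values at $\Delta=5\mu$ and $\Delta=6\mu$, and the resulting dwell bounds for random traffic.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:limit} gives the rule and the converse, Section~\ref{sec:eval} evaluates the limit, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\subsection{Flow watermarks and timing channels}

Wang and Reeves~\cite{WangReeves} quantized IPDs to correlate flows across stepping stones. RAINBOW~\cite{Rainbow} reduces the delay required by giving the detector the original IPDs. Gong et al.~\cite{Gong} combine QIM with coding against lost and inserted packets. The queueing analysis of~\cite{Cao} is the closest work and is our starting point.

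In the timing channels of Anantharam and Verd\'u~\cite{AV}, Giles and Hajek~\cite{Giles}, and Kova\v{c}evi\'c and Popovski~\cite{KP}, the sender creates its own packets and delay acts as noise. The geometric codes of Sellke et al.~\cite{Sellke} also use the sender's own packets. Ezzeddine~\cite{Ezzeddine} and Soltani et al.~\cite{Soltani} retime a given random flow, with the aim of preserving its statistics. The scheme in~\cite{Soltani} first buffers packets for a time proportional to the length of the transmission.

\subsection{Quantization with side information}

The host is a channel state known only to the encoder. On a deterministic channel, an encoder that knows the whole state in advance achieves the rate of an informed decoder~\cite{GP}. With causal knowledge~\cite{Shannon58} this generally fails. Lattice strategies for the causal case were studied by Erez, Shamai and Zamir~\cite{ESZ}.

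The nearest construction we know is the modulo encoding of Tutuncuoglu et al.~\cite{Tutuncuoglu} for a transmitter with a unit battery. It hides an idle time from the decoder by rounding up to a residue class with a fixed modulus. In our rule the modulus depends on the later letters. Decoding in the reverse order of a state recursion is familiar from asymmetric numeral systems~\cite{Duda}, where it serves compression.

\subsection{Service guarantees and constrained words}

Leaky-bucket constraints~\cite{Cruz} and latency--rate guarantees~\cite{Goyal,Stiliadis} are standard in network calculus. The information carried by bucket-constrained sequences was studied in~\cite{Shah,Jog}. We count such sequences with the approximate eigenvectors of constrained coding~\cite{ACH}. For random traffic we use the results of Loynes~\cite{Loynes} and Kingman~\cite{Kingman62,Kingman64}.

\subsection{The remaining gap}

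It is classical that unequal symbol probabilities lower the mean cost of a given rate, and we claim nothing new about the limit of unbounded latency. The question here concerns finite latency, where the unknown host interacts with the queue. We know of no earlier exact solution for that case. Shaping on top of a fixed lattice does not provide one, as Section~\ref{sec:onebit} shows.

\section{A Service Model of the Causal Embedder}\label{sec:model}

This section defines the embedders to be compared, the words to be counted, and the two requirements on a scheme. Table~\ref{tab:symbols} lists the notation.

\begin{table}[t]
\caption{Notation.}\label{tab:symbols}
\centering\footnotesize
\begin{tabular}{@{}p{1.7cm}p{6.1cm}@{}}
\toprule
Symbol & Meaning\\
\midrule
$h=\Delta/2$ & distance between the two lattices of~\cite{Cao}\\
$d_i$, $x_i$, $y_i$ & host, sent and received IPD\\
$\delta_i$, $\varepsilon_i$ & dwell; smallest IPD that can be sent\\
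$\mu$, $B$ & pacer spacing; latency\\
$W_i$ & delay of packet $i$ in the pacer\\
$u_i$, $v_i$ & codeword letter; bucket level\\
$N_n(\beta)$ & number of words accepted at depth $\beta$\\
$b_i$, $L_i$ & allowance and modulus of packet $i$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Embedders and decoders}

Packets $0,\dots,n$ arrive with IPDs $d_i\ge0$ and leave in order with IPDs $x_i\ge0$. Packet $0$ is not held. The dwell satisfies
\begin{equation}
\delta_0=0,\qquad \delta_i=\delta_{i-1}+x_i-d_i\ge0 .
\label{eq:dwell}
\end{equation}
The smallest admissible value of $x_i$ is $\varepsilon_i=(d_i-\delta_{i-1})^+$. As in~\cite{Cao}, we can write \eqref{eq:dwell} as
\begin{equation}
\delta_i=(\delta_{i-1}-d_i)^++(x_i-\varepsilon_i).
\label{eq:inject}
\end{equation}

An embedder maps an identifier $m\in\{1,\dots,M\}$ and a host $d^n=(d_1,\dots,d_n)$ to $x^n$. It is \emph{causal} if $x_i$ depends only on $m$ and $d^i$. An embedder that watches later arrivals while it holds a packet counts as having lookahead. A shared key is handled by fixing its value.

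Put $h=\Delta/2$. An embedder is \emph{quantizing} if, for every $i$ and every prefix $x^{i-1}$, the values of $x_i$ that can follow this prefix, over all identifiers and hosts, are pairwise at least $h$ apart. The receiver can then remove jitter smaller than $h/2$ from each IPD in turn. The class contains the dual-lattice rule and every other rule on the grid $h\Nz$. It also allows dithers, phases and coarser grids computed from the key and the earlier outputs. It excludes distortion compensation.

A decoder is \emph{blind} if it sees only the received IPDs $y^n$. It is \emph{informed} if it also sees $d^n$.

\subsection{Leaky-bucket words}

Fix $\mu>0$. For a word $u\in\Nz^n$ define the bucket levels
\begin{equation}
v_0=0,\qquad v_i=(v_{i-1}-\mu)^++hu_i .
\label{eq:bucket}
\end{equation}
This is recursion~\eqref{eq:inject} for a periodic host, with the injections read as letters. Unrolling it gives
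\begin{equation}
v_i=\max_{1\le j\le i}\Bigl\{h\sum_{k=j}^{i}u_k-(i-j)\mu\Bigr\}.
\label{eq:windows}
\end{equation}
The word is \emph{accepted at depth $\beta$} if $v_i\le\beta$ for all $i$. Let $N_n(\beta)$ count these words, and let $N_n(\beta^-)$ count those with $v_i<\beta$ for all $i$.

Only finitely many words are accepted at any depth. Hence $N_n(\beta+\eta)=N_n(\beta)$ for all sufficiently small $\eta>0$. By~\eqref{eq:windows}, every block of consecutive letters of an accepted word is accepted. Thus $N_{n+k}\le N_nN_k$, and Fekete's lemma gives
\begin{equation}
N_n(\beta)\ge\Lambda(\beta)^n,\qquad
\Lambda(\beta)=\lim_{n\to\infty}N_n(\beta)^{1/n}.
\label{eq:fekete}
\end{equation}

\subsection{Basic assumptions}

A \emph{scheme} is an embedder together with a decoder. Fix a latency $B\ge h$.

\begin{assumption}[Jitter margin]\label{asm:jitter}
For every identifier and every host, the decoder returns the identifier whenever $|y_i-x_i|<\Delta/4$ for all $i$.
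\end{assumption}

\begin{assumption}[Latency--rate guarantee]\label{asm:service}
Let $W_0=0$ and $W_i=(W_{i-1}+\mu-d_i)^+$. For every identifier and every host, $\delta_i<W_i+B$ for all $i$.
\end{assumption}

Assumption~\ref{asm:jitter} is the margin behind the decoding floor of~\cite{Cao}. If that floor makes each jitter sample exceed the margin with probability at most $\epsilon$, the identifier is lost with probability at most $n\epsilon$. In Assumption~\ref{asm:service}, $W_i$ is the delay of packet $i$ in a pacer of spacing $\mu$. It vanishes when all host IPDs are at least $\mu$.

\section{The Latency--Rate Limit}\label{sec:limit}

We first separate the roles of a lattice's offset and step. That leads to the rule, and the converse then shows that the rule wastes nothing.

\subsection{Dwell under a variable lattice}

\begin{lemma}[Offset and step]\label{lem:dwell}
Let $x_i$ be the smallest point of $a_i+\ell_i\Nz$ that is at least $\varepsilon_i$, where $a_i\ge0$ and $\ell_i>0$. Then $\delta_i\ge(\delta_{i-1}+a_i-d_i)^+$, and
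\begin{equation}
\delta_i=\delta_{i-1}+a_i-d_i\quad\text{or}\quad\delta_i<\ell_i .
\label{eq:alternative}
\end{equation}
In particular, the dual-lattice rule with bits $w_i$ satisfies $V_i\le\delta_i<V_i+\Delta$, where $V_0=0$ and $V_i=(V_{i-1}+hw_i-d_i)^+$.
\end{lemma}

\begin{proof}
The lower bound follows from $x_i\ge a_i$ and~\eqref{eq:dwell}. If $x_i=a_i$, the first alternative holds. Otherwise $x_i-\ell_i$ is a lattice point, so $\varepsilon_i>x_i-\ell_i\ge0$. Then $\varepsilon_i=d_i-\delta_{i-1}$ and $\delta_i=x_i-\varepsilon_i<\ell_i$. The last claim follows by induction, with $a_i=hw_i$ and $\ell_i=\Delta$.
\end{proof}

Offsets accumulate in the queue, whereas the step is paid only once, when the queue restarts after idle time. How large a step a packet can afford therefore depends only on the offsets that \emph{follow} it.

\subsection{A variable-step rule with backward decoding}

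Let $u$ be accepted at depth $B-h$. Compute \emph{allowances} $b_i$ from the end of the word, and set the moduli $L_i$:
\begin{equation}
\begin{gathered}
b_n=B,\qquad b_{i-1}=\min\{B,\ b_i+\mu-hu_i\},\\
L_i=\lfloor b_i/h\rfloor .
\end{gathered}
\label{eq:allowance}
\end{equation}
The embedder sends packet $i$ with the smallest IPD $x_i\ge\varepsilon_i$ in the lattice
\begin{equation}
h\,(u_i+L_i\Nz).
\label{eq:lattice}
\end{equation}
The decoder rounds each $y_i/h$ to the nearest integer $k_i$ and starts from $b_n=B$. For $i=n,\dots,1$ it reads
\begin{equation}
u_i=k_i\bmod\lfloor b_i/h\rfloor
\label{eq:decode}
\end{equation}
and computes $b_{i-1}$ from~\eqref{eq:allowance}.

\begin{theorem}[Achievability]\label{thm:rule}
For all $n\ge1$, $\mu>0$ and $B\ge h$, this embedder is causal and quantizing, and this decoder is blind. Together they satisfy Assumptions~\ref{asm:jitter} and~\ref{asm:service} with $N_n(B-h)$ identifiers.
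\end{theorem}

\begin{proof}
Unrolling~\eqref{eq:allowance} gives
\[
b_j=B-\max_{j\le i\le n}\ \sum_{k=j+1}^{i}(hu_k-\mu).
\]
By~\eqref{eq:windows}, acceptance at depth $B-h$ is therefore equivalent to $hu_j\le b_j-h$ for $1\le j\le n$. Hence $0\le u_j<L_j$, and also $b_0>0$. The lattices depend only on $u$ and lie in $h\Nz$, so the embedder is causal and quantizing.

Jitter smaller than $h/2$ leaves $k_i=x_i/h$. Suppose the decoder holds the correct $b_i$, as it does for $i=n$. Since $k_i\equiv u_i\pmod{L_i}$ and $0\le u_i<L_i$, rule~\eqref{eq:decode} returns $u_i$. The decoder then obtains the correct $b_{i-1}$. So it recovers the whole word.

We prove $\delta_i<W_i+b_i$ by induction, which suffices because $b_i\le B$. The claim holds for $i=0$. Apply Lemma~\ref{lem:dwell} with $a_i=hu_i$ and $\ell_i=hL_i$. In the second alternative of~\eqref{eq:alternative}, $\delta_i<hL_i\le b_i$. In the first,
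\begin{align*}
\delta_i&<W_{i-1}+b_{i-1}+hu_i-d_i\\
&\le W_{i-1}+\mu-d_i+b_i\ \le\ W_i+b_i .\qedhere
\end{align*}
\end{proof}

The decoder never learns the dwell. It learns the allowance, which bounds the dwell on every host with IPDs at least $\mu$. For $B=\Delta$ and $\mu\ge h$, the accepted words are the binary words and every modulus is $2$. The dual-lattice rule is thus one member of the family.

As an example, take $\Delta=4\mu$ and $B=3h$, with $u=(1,0,2,0)$. The allowances $b_1,\dots,b_4$ are $2h,\frac32h,3h,3h$, so the moduli are $2,1,3,3$. Suppose the decoder reads $k=(7,4,5,9)$. It computes $9\bmod3$, $5\bmod3$, $4\bmod1$ and $7\bmod2$, in that order, and recovers $u$.

Identifiers can be mapped to accepted words by enumerative coding~\cite{Cover}. A long flow can be cut into frames, each starting with $\lceil(B-h)/\mu\rceil$ zero letters. The allowance then equals $B$ at every frame boundary, so the frames are decoded separately.

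\subsection{The converse}

\begin{theorem}[Optimality]\label{thm:converse}
Let a scheme with $M$ identifiers satisfy Assumptions~\ref{asm:jitter} and~\ref{asm:service}. The decoder may be informed, except in (b).
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt]
\item If the embedder is causal and quantizing, then $M\le N_n(B-h)$.
\item If the embedder is causal and the decoder is blind, then $M\le N_n(B^-)$.
\item If the embedder is quantizing, with any lookahead, then $M\le N_n(B^-)$.
\item In every case, $M\le N_n((B+\mu)^-)$.
\end{enumerate}
If $B$ and $\mu$ are multiples of $h$, the bounds in (b) and (c) equal $N_n(B-h)$.
\end{theorem}

\begin{proof}
In each part we run every identifier against a host whose IPDs are all at least $\mu$, so that $\delta_i<B$. From the run we extract a word $u$, with levels $v_i$ given by~\eqref{eq:bucket}. We then bound these levels and show that distinct identifiers give distinct words.

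\emph{(a)} Fix $\eta>0$ and numbers $\theta_i\in(0,\eta)$. We build the host one packet at a time, which is legitimate because the embedder is causal. List the alphabet that can follow $x^{i-1}$ as $0\le\alpha_0<\alpha_1<\cdots$, with consecutive points at least $h$ apart. If it is finite, extend it. There are two moves.

If $v_{i-1}\le\mu$, let $k$ be the least index with $\alpha_k\ge\mu$, and choose
\[
d_i=\delta_{i-1}+\alpha_k+\theta_i .
\]
The packet just misses the point $\alpha_k$. So $x_i=\alpha_{k+1+u_i}$ for some $u_i\in\Nz$, and
\[
\delta_i=x_i-\alpha_k-\theta_i\ge h(u_i+1)-\eta=v_i+h-\eta .
\]

If $v_{i-1}>\mu$, choose $d_i=\mu+\theta_i$ and define $u_i$ by $x_i=\alpha_{u_i}$. Since $\alpha_{u_i}\ge hu_i$ and $v_i=v_{i-1}-\mu+hu_i$,
\[
\delta_i-v_i\ge\delta_{i-1}-v_{i-1}-\eta .
\]

The first move is of the first kind. Induction gives $\delta_i\ge v_i+h-i\eta$ for $i\ge1$, and hence $v_i<B-h+n\eta$.

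The letters $u^{i-1}$ determine the kind of move at step $i$ and, inductively, the prefix $x^{i-1}$ and its alphabet. So $u$ determines $x^n$. With the $\theta_i$ fixed, it also determines $d^n$. Two identifiers with the same word would thus give the same host and the same output, and no decoder could separate them. Therefore $M\le N_n(B-h+n\eta)$. Now take $\eta$ small.

\emph{(b)} Let $K=\lceil\mu/h\rceil$. If $v_{i-1}\le\mu$, choose $d_i=\delta_{i-1}+Kh$ and put $u_i=\lfloor x_i/h\rfloor-K$. Then $\delta_i=x_i-Kh$, so $u_i\ge0$ and $\delta_i\ge hu_i=v_i$. If $v_{i-1}>\mu$, choose $d_i=\mu$ and put $u_i=\lfloor x_i/h\rfloor$. Then $\delta_i-v_i\ge\delta_{i-1}-v_{i-1}$. By induction, $v_i\le\delta_i<B$.

The word determines every $\lfloor x_i/h\rfloor$. Two identifiers with the same word therefore produce outputs that differ by less than $h$ in each coordinate. The midpoint of these outputs is within the jitter margin of both. A blind decoder cannot answer it correctly for both identifiers.

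\emph{(c)} Use the single host $d_i\equiv\mu$. Let $u_i$ be the number of points in $[\varepsilon_i,x_i)$ of the alphabet that can follow $x^{i-1}$. Then $x_i-\varepsilon_i\ge hu_i$. Comparing~\eqref{eq:inject} with~\eqref{eq:bucket} gives $v_i\le\delta_i<B$. The word determines $x^n$, so distinct identifiers have distinct words.

\emph{(d)} Use the same host and put $u_i=\lfloor x_i/h\rfloor$. For $j\le i$,
\[
h\sum_{k=j}^{i}u_k\le\delta_i-\delta_{j-1}+(i-j+1)\mu<B+\mu+(i-j)\mu .
\]
Hence $v_i<B+\mu$ by~\eqref{eq:windows}. The midpoint argument of (b) applies. It now covers informed decoders too, because the host is the same for all identifiers.

Finally, if $\mu$ and $B$ are multiples of $h$, so is every level. Then $v_i<B$ means $v_i\le B-h$.
\end{proof}

Theorems~\ref{thm:rule} and~\ref{thm:converse}(a) give the exact limit:
\begin{equation}
M_{\max}=N_n\bigl(B-\tfrac{\Delta}{2}\bigr)
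\label{eq:limit}
\end{equation}
for causal quantizing embedders. The variable-step rule, given $\Delta/2$ of extra latency, matches every scheme in (b) and (c). Given $\mu+\Delta/2$, it matches every scheme at all.

Tolerating occasional failures does not help much. The proof of (c) uses one periodic host. On that host, a quantizing scheme delivers a uniformly random identifier correctly and with no late packet with probability at most $N_n(B^-)/M$.

The limit also holds for random hosts with a density.

\begin{corollary}[Zero overflow on random traffic]\label{cor:as}
Let $d^n$ have a density that is positive on $(\mu,\infty)^n$ and zero elsewhere. Consider measurable causal quantizing embedders with blind decoders. Require that, for each identifier, with probability one all dwells are below $B$ and decoding is correct within the jitter margin. The largest number of identifiers is $N_n(B-h)$.
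\end{corollary}

\begin{proof}
Theorem~\ref{thm:rule} gives achievability. For the converse, draw the $\theta_i$ in part (a) independently and uniformly from $(0,\eta)$. The resulting host has a density supported in $(\mu,\infty)^n$, so it almost surely avoids the exceptional null set. Fix one such run for each identifier. The word determines $x^n$ whatever the $\theta_i$ are, so a blind decoder forces the words to be distinct. The bound on their levels is unchanged.
\end{proof}

Part (a) cannot be extended to all causal embedders at all parameters. Take $\mu\ge B=5h/2$ and $n=2$, so that $N_2(B-h)=4$. Shannon's pentagon code~\cite{Shannon56} carries five identifiers $m\in\{0,\dots,4\}$. It uses step $B$ with the offsets $mh/2$ and $(2m\bmod5)h/2$. Any two identifiers are at least $h$ apart in one of the two IPDs, and Lemma~\ref{lem:dwell} gives the guarantee.

\section{Evaluation of the Limit}\label{sec:eval}

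We now evaluate~\eqref{eq:limit} at the rate used in~\cite{Cao}, and then apply the guarantee to random traffic. Our figures come from exact arithmetic and proved bounds; we ran no simulations.

\subsection{One bit per packet}\label{sec:onebit}

Let $\mu=ph/q$ with integers $1\le p\le q$. Measure levels in units of $h/q$, and let the depth be the integer $S$. Before each letter, the bucket has some free room $s\in\{0,\dots,S\}$, initially $S$. The letter $u$ is allowed if $qu\le s$, and the room then becomes $\min\{S,s-qu+p\}$. So $N_n=(T^n\mathbf 1)(S)$, where
\[
(Tf)(s)=\sum_{u=0}^{\lfloor s/q\rfloor}f\bigl(\min\{S,\,s-qu+p\}\bigr).
\]

\begin{lemma}[Certificate]\label{lem:cert}
Let $\phi$ vanish on the negative integers and be positive on $\{0,\dots,S\}$. Suppose that
\begin{equation}
\phi(s+p)=2\bigl(\phi(s)-\phi(s-q)\bigr),\qquad 0\le s\le S .
\label{eq:phi}
\end{equation}
If $\phi(S+j)\le\phi(S)$ for $1\le j\le p$, then $N_n\ge2^n$ for all $n$. If $\phi(S+j)>\phi(S)$ for $1\le j\le p$, then $N_n=O(\lambda^n)$ for some $\lambda<2$.
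\end{lemma}

\begin{proof}
By~\eqref{eq:phi}, the sum of $\phi(s-qu+p)$ over $0\le u\le\lfloor s/q\rfloor$ telescopes to $2\phi(s)$. Since $p\le q$, the cap $S$ can affect only the term $u=0$. Thus
\[
(T\phi)(s)=2\phi(s)+\phi(\min\{S,s+p\})-\phi(s+p).
\]
In the first case $T\phi\ge2\phi$. Hence $\Lambda\ge2$, and~\eqref{eq:fekete} gives $N_n\ge2^n$.

In the second case $g=2\phi-T\phi$ is nonnegative, and $g(S)>0$. From any state, $S$ zero letters lead to state $S$. So
\[
2^{S+1}\phi-T^{S+1}\phi=\sum_{j=0}^{S}2^{S-j}T^jg\ \ge\ T^Sg>0
\]
at every state. The spectral radius of $T$ is therefore below $2$.
\end{proof}

\begin{table}[t]
\caption{Solutions of~\eqref{eq:phi}. The bold entry is $\phi(S^*)$.}\label{tab:cert}
\centering\footnotesize
\begin{tabular}{@{}cccp{4.9cm}@{}}
\toprule
$\Delta/\mu$ & $(p,q)$ & $S^*$ & $\phi(0),\phi(1),\dots,\phi(S^*+p)$\\
\midrule
4 & $(1,2)$ & 4 & 1, 2, 4, 6, \textbf{8}, 8\\[2pt]
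5 & $(2,5)$ & 15 & 100, 151, 200, 302, 400, 604, 800, 1008, 1298, 1616, 1992, 2432, 2776, 3264, 3536, \textbf{3932}, 3840, 3880\\[2pt]
6 & $(1,3)$ & 15 & 1, 2, 4, 8, 14, 24, 40, 64, 100, 152, 224, 320, 440, 576, 704, \textbf{768}, 656\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Least latency at one bit per packet]\label{thm:onebit}
Let $B^*$ be the least latency at which causal quantizing schemes satisfying Assumptions~\ref{asm:jitter} and~\ref{asm:service} carry $2^n$ identifiers in $n$ packets for every $n$. Then
\[
B^*=\begin{cases}
\Delta, & \Delta\le2\mu,\\
3\Delta/2, & 2\mu<\Delta\le4\mu,\\
2\Delta, & \Delta=5\mu,\\
3\Delta, & \Delta=6\mu .
\end{cases}
\]
In these cases, a latency $B<B^*$ allows only $O(\lambda^n)$ identifiers, for some $\lambda<2$. The schemes of Theorem~\ref{thm:converse}(b) and (c) need $B>B^*-\Delta/2$.
\end{theorem}

\begin{proof}
Let $\beta$ be the claimed value of $B^*$ minus $h$. By Theorems~\ref{thm:rule} and~\ref{thm:converse}, it suffices to show that $N_n(\beta)\ge2^n$ and that $N_n(\beta^-)=O(\lambda^n)$ with $\lambda<2$.

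If $\mu\ge h$, then $\beta=h$. All binary words are accepted, and only the zero word stays strictly below $h$.

If $h/2\le\mu<h$, then $\beta=2h$. The first row of Table~\ref{tab:cert} and Lemma~\ref{lem:cert} give $N_n(2h)\ge2^n$ at $\mu=h/2$. The count can only grow with $\mu$. A word that stays strictly below $2h$ is binary and avoids runs of ones of some fixed length. There are $O(\lambda^n)$ such words, with $\lambda<2$.

In the last two cases $\beta=S^*h/q$, which is $3h$ and $5h$ respectively. The corresponding row of Table~\ref{tab:cert} meets the first condition of Lemma~\ref{lem:cert} at $S=S^*$. It meets the second at $S=S^*-1$. Levels are multiples of $h/q$, so the latter depth counts exactly the words that stay strictly below $\beta$.
\end{proof}

The dual-lattice rule is thus optimal in its class up to half of its stability ceiling. At the ceiling itself, on a periodic host, its dwell follows a reflected random walk of zero drift, by Lemma~\ref{lem:dwell}. The variable-step rule carries the same number of bits there and holds no packet as long as $3\Delta/2$.

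The variable step is essential. Suppose every packet uses a lattice $h(u_i+L\Nz)$, with one fixed modulus $L$, letters $0\le u_i<L$, and any outer code. A host can bring $\delta_j$ arbitrarily close to $Lh$ and then continue with IPDs $\mu$. By Lemma~\ref{lem:dwell}, the guarantee then forces
\[
Lh+\sum_{k=j+1}^{i}(hu_k-\mu)\le B,\qquad 1\le j\le i\le n .
\]
Hence $M\le L\,N_{n-1}(B-Lh+\mu)$. Now let $\Delta=4\mu$ and ask for one bit per packet at every length. Modulus $2$ fails, because it must use arbitrarily long runs of ones. For $L\ge3$ we need $B-Lh+\mu\ge2h$, so $B\ge9\Delta/4$. This is half as much again as the optimum.

\subsection{Random traffic}

\begin{corollary}[Dwell and overflow bounds]\label{cor:random}
Run the rule of Theorem~\ref{thm:rule} on a stationary ergodic host with finite mean IPD $\mu_d>\mu$. There is a finite random variable $W_\infty$, whose law depends only on the host and on $\mu$, such that
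\[
\Prob(\delta_i\ge B+z)\le\Prob(W_\infty>z)
\]
for all $z\ge0$, all identifiers and all $i\le n$. If the IPDs are i.i.d.\ with finite variance $\sigma_d^2$, then
\[
\E\delta_i\le B+\frac{\sigma_d^2}{2(\mu_d-\mu)},\qquad
\Prob(\delta_i\ge B+z)\le e^{-\gamma z},
\]
for every $\gamma>0$ with $\E e^{\gamma(\mu-d_1)}\le1$.
\end{corollary}

\begin{proof}
Extend the host to a two-sided stationary sequence. As in~\cite{Loynes}, $W_i$ is stochastically at most $W_\infty=\sup_{j\ge0}\sum_{k=1}^{j}(\mu-d_{-k})$. This variable is finite by the ergodic theorem. For a random walk with i.i.d.\ steps $X$ of negative mean, Kingman's inequalities bound the mean of the supremum by $\operatorname{Var}X/(2|\E X|)$~\cite{Kingman62}. They bound its tail at $z$ by $e^{-\gamma z}$ whenever $\E e^{\gamma X}\le1$~\cite{Kingman64}. Apply these with $X=\mu-d_1$, and use $\delta_i<W_i+B$.
\end{proof}

The randomness of the bits has disappeared from these bounds. For comparison, take the dual-lattice rule with fair bits and an i.i.d.\ host, with $\mu_d>\Delta/4$ and $\Prob(d_1<h)>0$. By Lemma~\ref{lem:dwell} and Cram\'er's estimate for the supremum of a random walk~\cite{Asmussen}, its steady-state tail has exponent $\gamma_0$, the positive root of
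\[
\cosh(\gamma\Delta/4)\;\E e^{\gamma(\Delta/4-d_1)}=1 .
\]
Our rule with $\mu=\Delta/4$ and $B=3\Delta/2$ removes the hyperbolic cosine. Its exponent is therefore strictly larger.

Table~\ref{tab:baseline} applies the mean bound to the baseline host of~\cite{Cao}. At the smallest step it shows no gain. At and beyond the ceiling it stays below $200$\,ms. The figures of~\cite{Cao} for those two steps are finite-run averages of a queue that has no steady state.

\begin{table}[t]
\caption{Mean dwell at one bit per packet on an i.i.d.\ host with $\mu_d=20$\,ms and $\sigma_d=10$\,ms. All entries are in ms.}\label{tab:baseline}
\centering\footnotesize
\begin{tabular}{@{}ccccc@{}}
\toprule
$\Delta$ & $\mu$ & $B$ & Corollary~\ref{cor:random} & Simulated in~\cite{Cao}\\
\midrule
72 & 18 & 108 & $\le133$ & 132\\
80 & 16 & 160 & $\le173$ & 1166\\
84 & 16.8 & 168 & $\le184$ & 4280\\
\bottomrule
\end{tabular}
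\end{table}

\section{Conclusion}\label{sec:conclusion}

Under a latency--rate guarantee and jitter margin $\Delta/4$, a causal quantizing watermark carries exactly as many identifiers as a leaky bucket of depth $B-\Delta/2$ accepts words. The optimal embedder is that of~\cite{Cao} with one change: each packet's lattice, including its step, is chosen by the codeword. Backward decoding removes the whole cost of not knowing the host. One bit per packet remains possible at and beyond the ceiling of~\cite{Cao}, with the finite latencies of Theorem~\ref{thm:onebit}.

The converse concerns guarantees that hold for every host, or with probability one. It does not identify the least \emph{mean} dwell on a given random host. The decoder needs packet and frame alignment. A jitter sample outside the margin can corrupt the earlier letters of its frame, whereas the dual-lattice rule loses a single bit. We make no claim about covertness.

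Two problems remain. When $B$ or $\mu$ is not a multiple of $\Delta/2$, the exact limit for causal embedders that leave the lattice is open within the interval given by Theorem~\ref{thm:converse}(b). It is also open how much latency is needed if the decoder must correct a fixed fraction of IPDs whose jitter exceeds the margin.

\begin{thebibliography}{99}
\footnotesize
\bibitem{WangReeves} X. Wang and D. S. Reeves, ``Robust correlation of encrypted attack traffic through stepping stones by manipulation of interpacket delays,'' in \emph{Proc. ACM CCS}, 2003.
\bibitem{ChenWornell} B. Chen and G. W. Wornell, ``Quantization index modulation: A class of provably good methods for digital watermarking and information embedding,'' \emph{IEEE Trans. Inf. Theory}, vol. 47, 2001.
\bibitem{Cao} J. Cao, G. Cheng, and G. Liu, ``A queueing-stability criterion for causal IPD-QIM network flow watermarking,'' arXiv:2607.14954, 2026.
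\bibitem{Goyal} P. Goyal, S. S. Lam, and H. M. Vin, ``Determining end-to-end delay bounds in heterogeneous networks,'' \emph{Multimedia Syst.}, vol. 5, 1997.
\bibitem{Stiliadis} D. Stiliadis and A. Varma, ``Latency-rate servers: A general model for analysis of traffic scheduling algorithms,'' \emph{IEEE/ACM Trans. Netw.}, vol. 6, 1998.
\bibitem{Rainbow} A. Houmansadr, N. Kiyavash, and N. Borisov, ``RAINBOW: A robust and invisible non-blind watermark for network flows,'' in \emph{Proc. NDSS}, 2009.
\bibitem{Gong} X. Gong, M. Rodrigues, and N. Kiyavash, ``Invisible flow watermarks for channels with dependent substitution, deletion, and bursty insertion errors,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 8, 2013.
\bibitem{AV} V. Anantharam and S. Verd\'u, ``Bits through queues,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.
\bibitem{Giles} J. Giles and B. Hajek, ``An information-theoretic and game-theoretic study of timing channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
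\bibitem{KP} M. Kova\v{c}evi\'c and P. Popovski, ``Zero-error capacity of a class of timing channels,'' arXiv:1311.1339, 2013.
\bibitem{Sellke} S. H. Sellke, C.-C. Wang, S. Bagchi, and N. Shroff, ``TCP/IP timing channels: Theory to implementation,'' in \emph{Proc. IEEE INFOCOM}, 2009.
\bibitem{Ezzeddine} I. M. Ezzeddine, ``Achievable rates for queue-based timing stegocodes,'' M.S. thesis, Univ. of Illinois at Urbana-Champaign, 2010.
\bibitem{Soltani} R. Soltani, D. Goeckel, D. Towsley, and A. Houmansadr, ``Covert communications on Poisson packet channels,'' arXiv:1610.00381, 2016.
\bibitem{GP} S. I. Gel'fand and M. S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol. 9, 1980.
\bibitem{Shannon58} C. E. Shannon, ``Channels with side information at the transmitter,'' \emph{IBM J. Res. Develop.}, vol. 2, 1958.
\bibitem{ESZ} U. Erez, S. Shamai, and R. Zamir, ``Capacity and lattice strategies for canceling known interference,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
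\bibitem{Tutuncuoglu} K. Tutuncuoglu, O. Ozel, A. Yener, and S. Ulukus, ``The binary energy harvesting channel with a unit-sized battery,'' arXiv:1408.6504, 2014.
\bibitem{Duda} J. Duda, ``Asymmetric numeral systems,'' arXiv:0902.0271, 2009.
\bibitem{Cruz} R. L. Cruz, ``A calculus for network delay, Part I: Network elements in isolation,'' \emph{IEEE Trans. Inf. Theory}, vol. 37, 1991.
\bibitem{Shah} P. Shah and A. Karandikar, ``Information utility of token bucket regulator,'' \emph{Electron. Lett.}, vol. 39, 2003.
\bibitem{Jog} V. Jog and V. Anantharam, ``A geometric analysis of the AWGN channel with a $(\sigma,\rho)$-power constraint,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{ACH} R. L. Adler, D. Coppersmith, and M. Hassner, ``Algorithms for sliding block codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 29, 1983.
\bibitem{Loynes} R. M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 58, 1962.
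\bibitem{Kingman62} J. F. C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, vol. 49, 1962.
\bibitem{Kingman64} J. F. C. Kingman, ``A martingale inequality in the theory of queues,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 60, 1964.
\bibitem{Cover} T. M. Cover, ``Enumerative source encoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, 1973.
\bibitem{Shannon56} C. E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol. 2, 1956.
\bibitem{Asmussen} S. Asmussen, \emph{Applied Probability and Queues}, 2nd ed. Springer, 2003.
\end{thebibliography}

\end{document}
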